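# Convexity and the Radius of Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract** We compute the distance to metric irregularity for set-valued mappings with closed convex graphs. In arbitrary Banach spaces, the radius of regularity with respect to strictly Gâteaux differentiable perturbations is the smaller of two numbers: the modulus of surjection of the derivative and an essential modulus of surjection. The same formula holds for linear perturbations if both spaces are Hilbert, and a modified formula holds for regular mappings if one of them is. For regular mappings from a reflexive space into $C(T)$, $L^1$ or $L^\infty$, the linear radius is the modulus of the derivative alone, and we characterize the pairs of separable spaces with this property. The classical equality between the linear radius and the modulus of surjection holds for all convex mappings if and only if the range space is finite dimensional. It fails by an arbitrarily large factor already for linear inequalities in $L^2$. This answers a question of Ioffe.

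**Key words:** Convex majorant • Convex set-valued mapping • Essential modulus of surjection • Metric regularity • Perfect regularity • Radius of regularity

**Mathematics Subject Classifications (2020):** Primary 49J53, 90C31; Secondary 46B20, 47A55, 52A41.

## 1 Introduction

How large must a perturbation be in order to destroy metric regularity of a set-valued mapping $F$? By Milyutin's theorem [8], its Lipschitz modulus cannot be smaller than the modulus of surjection $\operatorname{sur}F$. Dontchev, Lewis and Rockafellar [9] proved that in finite dimensions this bound is exact even for linear perturbations. If $\operatorname{rad}F$ is the infimum of the norms of linear operators $A$ for which $F+A$ is not regular, then

$$\operatorname{rad}F=\operatorname{sur}F. \tag{1}$$

In infinite dimensions (1) may fail for a nonconvex mapping [11]. Gfrerer and Kruger [10] restored it in Asplund spaces by admitting all Lipschitz perturbations. Such perturbations, however, turn a convex or smooth constraint system into one that is neither.

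For convex mappings there was considerable evidence in favor of (1) as it stands. It holds for convex processes at the origin [17], for linear semi-infinite systems [4], and for every convex mapping that is *perfectly regular*, that is, has the same modulus of surjection as its derivative $DF$ [12, Theorem 19.26]. Ioffe observed that perfect regularity is not necessary for (1) and asked for a convex mapping violating the equality [12, Remark 19.27].

We answer this question, but our main purpose is to find what takes the place of (1). It turns out that a differentiable perturbation can destroy regularity of a convex mapping in only two ways. It can act on the derivative, or it can act on the part of the mapping that remains when compact sets are neglected. The second possibility is measured by an *essential modulus of surjection* $\operatorname{sur}_eF$. The principal result is the formula

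$$\operatorname{rad}_GF=\min\{\operatorname{sur}DF,\ \operatorname{sur}_eF\}, \tag{2}$$

valid for every mapping with closed convex graph between Banach spaces. Here $\operatorname{rad}_GF$ is the radius with respect to strictly Gâteaux differentiable perturbations, measured by their Lipschitz moduli. One half of (2) strengthens Milyutin's theorem for these perturbations, since the right-hand side can be infinite while $\operatorname{sur}F=1$.

The paper is organized as follows. Section 2 collects the necessary background, and (2) is proved in Sect. 3. Apart from one application of Ekeland's principle, the proof of the lower estimate uses only convex analysis.

Section 4 deals with linear perturbations, for which the answer depends on the pair of spaces. If both are Hilbert, $\operatorname{rad}F$ is again given by (2). If one is Hilbert and $F$ is regular, a modification of (2) holds. At the other extreme are the pairs for which $\operatorname{rad}F=\operatorname{sur}DF$ for all regular convex $F$. They include a reflexive domain with range $C(T)$, $L^1$ or $L^\infty$, and we describe all separable pairs of this kind. For an arbitrary pair of spaces we obtain only a two-sided estimate of the linear radius.

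In Sect. 5 we return to (1). It holds for all convex mappings exactly when the range space is finite dimensional. Moreover, a system of linear inequalities in $L^2$, with an operator of norm one, can have radius $1/\sqrt2$ and an arbitrarily small modulus of surjection. Sections 3–5 end with comments on earlier work.

**Notation.** The spaces $X,Y$ are nonzero real Banach spaces, and $B(x,t)$ is a closed ball. Operators are linear and bounded, Hilbert spaces are identified with their duals, and $\inf\emptyset=\infty$. A *convex mapping* is a set-valued mapping $F:X\rightrightarrows Y$ with closed convex graph. We place the reference point at the origin. Thus $0\in F(0)$, perturbations vanish at zero, and all moduli and derivatives are taken at the origin.

## 2 Preliminaries

### 2.1 Regularity of Convex Mappings

The *modulus of surjection* $\operatorname{sur}\Phi$ of $\Phi:X\rightrightarrows Y$ is the supremum of $r\ge0$ for which there is an $\varepsilon>0$ such that

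$$B(y,rt)\subset\Phi(B(x,t))\quad\text{if } y\in\Phi(x),\ \|x\|<\varepsilon,\ \|y\|<\varepsilon,\ 0<t<\varepsilon .$$

The mapping is *regular* if $\operatorname{sur}\Phi>0$. This is equivalent to metric regularity [13].

Let $F$ be a convex mapping. Set

$$S(x^*,y^*)=\sup\{\langle x^*,x\rangle+\langle y^*,y\rangle:\ y\in F(x)\}.$$

This function is nonnegative, sublinear and weak\* lower semicontinuous. Its zero set $N$ is the normal cone to the graph at the origin. The *derivative* $DF$ is the mapping whose graph is the closed cone generated by $\operatorname{Graph}F$. We shall use the formula of Ioffe and Sekiguchi ([14]; see also [12, Theorem 19.16]):

$$\operatorname{sur}F=\sup_{\varepsilon>0}\ \inf\{\|x^*\|+\varepsilon^{-1}S(x^*,y^*):\ x^*\in X^*,\ \|y^*\|=1\}. \tag{3}$$

Call $(x_n^*,y_n^*)$ a *normal sequence* if it is bounded, $\|y_n^*\|=1$ and $S(x_n^*,y_n^*)\to0$. Every weak\* cluster point of a normal sequence belongs to $N$.

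**Proposition 1.** *Let $F$ be a convex mapping and $A:X\to Y$ an operator.*

(a) *The modulus $\operatorname{sur}F$ is the infimum of $\liminf\|x_n^*\|$ over all normal sequences, and the infimum is attained if finite. Furthermore,*
$$\operatorname{sur}DF=\inf\{\|x^*\|:\ (x^*,y^*)\in N,\ \|y^*\|=1\}.$$

(b) *$F+A$ is not regular if and only if $\|x_n^*-A^*y_n^*\|\to0$ for some normal sequence of $F$.*

(c) *If $F+A$ is regular, or if $\|A\|<\operatorname{sur}DF$, then $DF+A$ has dense range.*

(d) *If $DF+A$ has dense range, then every normal sequence with $x_n^*-A^*y_n^*\to0$ weak\* is weak\* null.*

(e) *If $r>\operatorname{sur}DF$, there is an operator $A_0$ of rank at most one such that $\|A_0\|<r$ and $F+A_0$ is not regular.*

*Proof.* By (3), $\operatorname{sur}F\le\liminf\|x_n^*\|$ for every normal sequence. If $\operatorname{sur}F<\infty$, then (3) also provides pairs with $\|y_n^*\|=1$ and
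$$\|x_n^*\|+nS(x_n^*,y_n^*)\le\operatorname{sur}F+1/n .$$
This proves the first part of (a). The second part is (3) applied to $DF$. The support function of $\operatorname{Graph}(F+A)$ is $S(x^*+A^*y^*,y^*)$, so (b) follows from (a).

The range of $DF+A$ is a convex cone whose polar is $\{y^*:(A^*y^*,y^*)\in N\}$. Hence it is dense if and only if

$$(A^*y^*,y^*)\in N\ \Longrightarrow\ y^*=0. \tag{4}$$

Together with (a) and (b), this gives (c).

Under the assumptions of (d), any weak\* cluster point $y^*$ of $(y_n^*)$ satisfies $(A^*y^*,y^*)\in N$ and is therefore zero. By weak\* compactness of the ball, $y_n^*\to0$ weak\*, and then also $x_n^*\to0$ weak\*.

For (e), choose $(x^*,y^*)\in N$ and $v\in Y$ with $\|y^*\|=\langle y^*,v\rangle=1$ and $\|x^*\|\|v\|<r$. The operator $A_0x=\langle x^*,x\rangle v$ satisfies $A_0^*y^*=x^*$, and (b) applies. ■

### 2.2 Some Facts About Banach Spaces

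We need the following classical results.

**(B₁)** The dual of an infinite dimensional Banach space contains a weak\* null sequence of unit vectors. This is the Josefson–Nissenzweig theorem [7, Chap. XII].

**(B₂)** A weak\* null sequence of unit vectors has a basic subsequence $(y_n^*)$ with basis constant at most 2 [1, Sect. 1.5]. In particular, $\max|\lambda_n|\le4\|\sum\lambda_ny_n^*\|$ for all finite sums.

**(B₃)** If $Y$ is separable, every weak\* null sequence in $Y^*$ that is bounded away from zero has a *weak\* basic* subsequence $(y_n^*)$ [15]. This means that there are biorthogonal vectors $v_n\in Y$ such that $\sum_{i\le n}\langle y^*,v_i\rangle y_i^*\to y^*$ weak\* for every $y^*$ in the weak\* closed span of $(y_n^*)$. By uniform boundedness, the norms of these sums are at most $C\|y^*\|$ for some constant $C$. Subsequences inherit the property.

**(B₄)** Let $z_n\to0$ weakly in a Hilbert space, $\|z_n\|\to\rho>0$ and $\varepsilon>0$. Then along a subsequence $\sum\|z_n-\rho e_n\|<\varepsilon$ for some orthonormal $(e_n)$. This follows by Gram–Schmidt orthogonalization.

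**(B₅)** A space has the *Dunford–Pettis property* if weakly compact operators defined on it take weakly null sequences to norm null sequences. The spaces $L^1(\mu)$ and $C(T)$, with $T$ compact, have this property [1, Chap. 5]. Hence so do the duals of $C(T)$, $L^1(\mu)$ and $L^\infty(\mu)$.

## 3 Differentiable Perturbations

### 3.1 The Essential Modulus of Surjection

**Definition 2.** The *essential modulus of surjection* of a convex mapping $F$ is

$$\operatorname{sur}_eF=\inf\{\liminf\|x_n^*\|:\ (x_n^*,y_n^*)\text{ is a weak}^*\text{ null normal sequence}\}.$$

By Proposition 1(a), neither $\operatorname{sur}_eF$ nor $\operatorname{sur}DF$ is smaller than $\operatorname{sur}F$. In separable spaces the essential modulus has a simple primal meaning.

**Proposition 3.** *Let $X$ and $Y$ be separable, and let $C\subset X\times Y$ be any symmetric compact convex set with dense span. Define $F_C$ by $\operatorname{Graph}F_C=\operatorname{Graph}F+C$. Then $\operatorname{sur}_eF=\operatorname{sur}F_C$.*

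*Proof.* The support function of $\operatorname{Graph}F_C$ is the sum of $S$ and the support function of $C$. The latter tends to zero along a bounded sequence exactly when the sequence is weak\* null. Apply Proposition 1(a) to $F_C$. ■

### 3.2 A Perturbation Theorem

We call $g:X\to Y$ *strictly Gâteaux differentiable* at zero if it is Lipschitz near zero and there is an operator $g'(0)$ such that

$$\lim_{x\to0,\ t\to+0}t^{-1}\big(g(x+th)-g(x)\big)=g'(0)h,\qquad\forall h\in X .$$

This is strict differentiability in the sense of Clarke [5]. We write $\operatorname{lip}g$ for the Lipschitz modulus at zero, so that $\|g'(0)\|\le\operatorname{lip}g$.

A Lipschitz and Gâteaux differentiable mapping has this property if $x\mapsto g'(x)h$ is continuous for every $h$. An example is the superposition operator $x\mapsto\varphi\circ x$ in $L^2[0,1]$ with $\varphi'$ bounded and continuous. It is Fréchet differentiable only for affine $\varphi$.

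**Theorem 4.** *Let $F$ be a convex mapping, and let $g$ be strictly Gâteaux differentiable at zero. If $DF+g'(0)$ has dense range and $\operatorname{lip}g<\operatorname{sur}_eF$, then $F+g$ is regular.*

*Proof.* Set $A=g'(0)$. Choose $L<\operatorname{sur}_eF$ and a closed ball $U$ about zero on which $g$ is $L$-Lipschitz. Suppose that $F+g$ is not regular. Throughout the proof $n$ is sufficiently large.

1. **A minimization problem.** There are $(a_n,b_n)\in\operatorname{Graph}F$ tending to zero, $t_n\in(0,1/n)$ and $w_n\in Y$ such that
$$\|b_n+g(a_n)-w_n\|\le t_n/n,\qquad w_n\notin(F+g)(B(a_n,t_n)).$$
Ekeland's principle gives $(x_n,y_n)\in\operatorname{Graph}F$ with $\|x_n-a_n\|+\|y_n-b_n\|\le t_n$ which minimizes
$$\|y+g(x)-w_n\|+n^{-1}\big(\|x-x_n\|+\|y-y_n\|\big) \tag{5}$$
on $\operatorname{Graph}F\cap(U\times Y)$. In particular, $(x_n,y_n)\to0$ and $z_n:=y_n+g(x_n)-w_n\ne0$.

2. **A convex majorant.** Let $V_n\subset U$ be the open ball about zero of radius $\|x_n\|+1/n$. Put
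$$p_n(h)=\sup\{t^{-1}\|g(u+th)-g(u)-tAh\|:\ t>0,\ u\in V_n,\ u+th\in V_n\}.$$
This function is even, positively homogeneous and bounded by $(L+\|A\|)\|h\|$. It is also subadditive, because a segment in $V_n$ with direction $h+h'$ can be replaced by a broken line in $V_n$ with small alternating steps in the directions $h$ and $h'$. Strict differentiability gives $p_n(h)\to0$ for every $h$.

   For small $h,h'\in X$ we have
$$\|g(x_n+h+h')-g(x_n)-Ah\|\le p_n(h)+L\|h'\|.$$
Hence the value of (5) at $(x_n+h+h',y_n+k)$ does not exceed
$$\psi_n(h,h',k)=\|z_n+k+Ah\|+p_n(h)+L\|h'\|+n^{-1}\big(\|h\|+\|h'\|+\|k\|\big),$$
with equality at the origin. Thus the origin minimizes the continuous convex function $\psi_n$ on the convex set
$$\{(h,h',k):\ (x_n+h+h',\,y_n+k)\in\operatorname{Graph}F\}.$$

3. **The optimality condition.** This set is invariant under translations by $(h,-h,0)$. Its normals at the origin therefore have the form $(x^*,x^*,y^*)$, where $(x^*,y^*)$ is normal to $\operatorname{Graph}F$ at $(x_n,y_n)$. By the convex sum rule there are such a normal $(x_n^*,y_n^*)$, a unit vector $z_n^*\in Y^*$ and $u_n^*\in\partial p_n(0)$ with
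$$\|y_n^*+z_n^*\|\le\frac1n,\qquad\|x_n^*+A^*z_n^*+u_n^*\|\le\frac1n,\qquad\|x_n^*\|\le L+\frac1n .$$
It follows that $\|y_n^*\|\to1$ and
$$|\langle x_n^*-A^*y_n^*,h\rangle|\le p_n(h)+n^{-1}(1+\|A\|)\|h\|\to0,\qquad\forall h\in X.$$
Moreover, $S(x_n^*,y_n^*)=\langle x_n^*,x_n\rangle+\langle y_n^*,y_n\rangle\to0$.

Dividing by $\|y_n^*\|$, we obtain a normal sequence, which is weak\* null by Proposition 1(d). Hence $\operatorname{sur}_eF\le L$, a contradiction. ■

### 3.3 The Radius Formula

Let $\operatorname{rad}_GF$ be the infimum of $\operatorname{lip}g$ over all $g$, strictly Gâteaux differentiable at zero, for which $F+g$ is not regular.

**Theorem 5.** *For every convex mapping $F$ between Banach spaces,*
$$\operatorname{rad}_GF=\min\{\operatorname{sur}DF,\ \operatorname{sur}_eF\}.$$
*Moreover, for any $r$ greater than this number there is an $r$-Lipschitz $g:X\to Y$ such that $F+g$ is not regular, $g$ is Gâteaux differentiable everywhere, and $x\mapsto g'(x)h$ is continuous for every $h$.*

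*Proof.* The inequality $\ge$ follows from Theorem 4 and Proposition 1(c). It remains to prove the second statement. If $r>\operatorname{sur}DF$, it follows from Proposition 1(e). So let $\operatorname{sur}_eF<\rho<r$, and take a weak\* null normal sequence with $\|x_n^*\|\le\rho$.

1. **Construction.** The space $c_0$ has a norm $\nu$ which is $C^1$ away from zero and satisfies $\|\cdot\|_\infty\le\nu\le C\|\cdot\|_\infty$ for some $C$ [6]. Choose $\eta\in(0,1)$ with $(1+\eta)(1+C\eta)\rho\le r$.

   There are numbers $t_n\to+0$ and $C^1$ functions $\theta_n:[0,\infty)\to[0,1]$ whose supports are disjoint compact subsets of $(0,\infty)$ shrinking to zero, such that
$$\theta_n=1\ \text{ on }[t_n/n,\ nt_n],\qquad|s\,\theta_n'(s)|\le\eta/n .$$
Indeed, in the variable $\log s$ these are slowly varying bump functions, and they can be shifted as far to the left as we wish.

   Passing to a subsequence of the normal sequence, we may assume that $S(x_n^*,y_n^*)\le t_n$. Choose $v_n\in Y$ with $\langle y_n^*,v_n\rangle=1$ and $\|v_n\|\le1+\eta$. Since $(x_n^*)$ is weak\* null, we can define
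$$q(x)=\nu\big((\langle x_n^*,x\rangle)_{n\ge1}\big),\qquad g(x)=\sum_n\theta_n(q(x))\,\langle x_n^*,x\rangle\,v_n .$$
Here $q$ is a seminorm with $|\langle x_n^*,x\rangle|\le q(x)\le C\rho\|x\|$. At most one term of the sum is nonzero, so $\|g(x)\|\le2q(x)$.

2. **Differentiability.** The mapping $g$ is $C^1$ on $\{q>0\}$. If $q(x)\in\operatorname{supp}\theta_n$, then
$$\|g'(x)h\|\le(1+\eta)\Big(|\langle x_n^*,h\rangle|+\frac\eta n\,q(h)\Big), \tag{6}$$
and $g'(x)=0$ at the other points of $\{q>0\}$. The index $n$ tends to infinity as $q(x)\to0$. Hence $g'(x)h\to0$ as $q(x)\to0$.

   If $q(x)=0$, then $g(x+th)=g(th)$. This vector is either zero or has norm at most $2|t||\langle x_n^*,h\rangle|$, where $n\to\infty$ as $t\to0$. So the Gâteaux derivative at $x$ exists and equals zero. Thus $g'(\cdot)h$ is continuous on $X$. By (6) and the choice of $\eta$, $g$ is $r$-Lipschitz.

3. **Loss of regularity.** If $F+g$ were regular, for large $n$ there would be $u_n$ with $\|u_n\|=O(t_n)$ and $2t_nv_n-g(u_n)\in F(u_n)$. Since $S(x_n^*,y_n^*)\le t_n$, this gives
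$$\langle y_n^*,g(u_n)\rangle-\langle x_n^*,u_n\rangle\ge t_n. \tag{7}$$
For large $n$ we have $q(u_n)\le nt_n$. If $q(u_n)\ge t_n/n$, the left side of (7) is zero. Otherwise it is at most $3t_n/n$. Both cases contradict (7) when $n>3$. ■

*Remark 6.* Let $f$ be strictly Fréchet differentiable at zero, with $f(0)=0$. By Milyutin's theorem, $f+F+g$ is regular if and only if $f'(0)+F+g$ is. So our radius formulas, applied to the linearization, also cover smooth constraint systems $f(x)\in C$, $x\in Q$, with $C$ and $Q$ closed and convex.

### 3.4 Comments

For an operator in a Hilbert space, $\operatorname{sur}_e$ is the essential minimum modulus [3] of its adjoint. Qualitative regularity criteria that combine a condition like (4) with a compactness assumption are well known; see [13, 16] and [18, Chap. 4]. The case $g=0$ of Theorem 4 is a criterion of this type. The essential modulus makes the compactness assumption quantitative, and Theorem 5 shows that it gives the exact bound.

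The use of a convex majorant follows the idea of [12, Sect. 19.5]. Splitting the increment into $h$ and $h'$ allows one majorant to retain both the derivative and the Lipschitz constant. Perturbations assembled from pieces of rank one were used in [10]. Here weak\* convergence makes such a perturbation differentiable.

## 4 Linear Perturbations

Theorem 5 and Proposition 1(e) show that for every convex mapping

$$\operatorname{sur}F\ \le\ \min\{\operatorname{sur}DF,\operatorname{sur}_eF\}\ \le\ \operatorname{rad}F\ \le\ \operatorname{sur}DF. \tag{8}$$

The position of $\operatorname{rad}F$ between its two neighbors depends on the supply of operators from $X$ into $Y$.

### 4.1 The Case When One of the Spaces Is Hilbert

For a sequence $(z_n)$ in a Banach space put
$$w(z_n)=\sup\Big\{\Big\|\sum\lambda_nz_n\Big\|:\ \sum\lambda_n^2\le1\Big\},$$
the sums being finite. Passing to a subsequence does not increase $w$. Define
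$$\operatorname{sur}_2F=\inf\ w(x_n^*)\,w(v_n).$$
The infimum is taken over weak\* null normal sequences $(x_n^*,y_n^*)$ and sequences $(v_n)\subset Y$ with $\langle y_n^*,v_n\rangle=1$ for which both factors are finite.

**Theorem 7.** *Let $F:X\rightrightarrows Y$ be a convex mapping.*

(a) *If $X$ and $Y$ are Hilbert spaces, then $\operatorname{rad}F=\min\{\operatorname{sur}DF,\operatorname{sur}_eF\}$.*

(b) *If $X$ or $Y$ is a Hilbert space and $F$ is regular, then $\operatorname{rad}F=\min\{\operatorname{sur}DF,\operatorname{sur}_2F\}$.*

*Proof.*

1. **In any spaces, $\operatorname{rad}F\le\operatorname{sur}_2F$.** Take sequences as in the definition of $\operatorname{sur}_2F$. Then $(y_n^*)$ is weak\* null, and $(v_n)$ is weakly null because $w(v_n)<\infty$. Passing to a subsequence, we may assume that
$$|\langle y_n^*,v_k\rangle|+|\langle y_k^*,v_n\rangle|\le2^{-n}\qquad\text{for }k<n.$$
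The formula $Ax=\sum_k\langle x_k^*,x\rangle v_k$ defines an operator with $\|A\|\le w(x_n^*)w(v_n)$, and
$$\|A^*y_n^*-x_n^*\|\le\sum_{k\ne n}|\langle y_n^*,v_k\rangle|\,\|x_k^*\|\le n2^{-n}\sup_k\|x_k^*\|\to0 .$$
By Proposition 1(b), $F+A$ is not regular.

2. **Proof of (a).** Take a weak\* null normal sequence with $\|x_n^*\|\to\rho$, and set $v_n=y_n^*$. By (B₄), a subsequence satisfies $w(v_n)\le1+\varepsilon$ and $w(x_n^*)\le\rho+\varepsilon$. (If $\rho=0$, just make $\sum\|x_n^*\|\le\varepsilon$.) Thus $\operatorname{sur}_2F\le\operatorname{sur}_eF$, and (a) follows from Step 1 and (8).

3. **Proof of (b).** Suppose that $F+A$ is not regular and $\|A\|<\operatorname{sur}DF$. We have to show that $\operatorname{sur}_2F\le\|A\|$. Proposition 1 gives a weak\* null normal sequence with $\|x_n^*-A^*y_n^*\|\to0$.

   Write $A=A_2A_1$, where $A_1:X\to H$, $A_2:H\to Y$, the space $H$ is Hilbert, and one of the factors is the identity. The vectors $h_n=A_2^*y_n^*$ are weakly null and $\|x_n^*-A_1^*h_n\|\to0$. Since $F$ is regular, $\liminf\|x_n^*\|>0$. So we may assume that $\|h_n\|\to\rho>0$.

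   Let $0<\varepsilon<\rho$. By (B₄), along a subsequence there is an orthonormal $(e_n)$ with
$$\sum\|x_n^*-\rho A_1^*e_n\|\le\varepsilon,\qquad\langle h_n,e_n\rangle\ge\rho-\varepsilon .$$
Set $v_n=A_2e_n/\langle h_n,e_n\rangle$. Then $\langle y_n^*,v_n\rangle=1$ and
$$w(x_n^*)\,w(v_n)\le(\rho\|A_1\|+\varepsilon)\,\frac{\|A_2\|}{\rho-\varepsilon}.$$
The right side tends to $\|A\|$ as $\varepsilon\to0$. ■

### 4.2 When the Derivative Determines the Radius

**Definition 8.** An operator $A:X\to Y$ is *cone-cosingular* if there do not exist $c>0$ and a weak\* null sequence of unit vectors $y_n^*\in Y^*$ such that

$$\Big\|A^*\sum\lambda_ny_n^*\Big\|\ge c\,\Big\|\sum\lambda_ny_n^*\Big\|\qquad\text{for all finite sums with }\lambda_n\ge0. \tag{9}$$

**Proposition 9.** *Let $F$ be a regular convex mapping and $A$ a cone-cosingular operator. Then $F+A$ is regular if and only if $DF+A$ has dense range.*

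*Proof.* Necessity is contained in Proposition 1(c). Suppose that the range is dense but $F+A$ is not regular. Then there is a weak\* null normal sequence with $\|x_n^*-A^*y_n^*\|\to0$. Since $F$ is regular, (3) gives $c,M>0$ with
$$2c\|y^*\|\le\|x^*\|+MS(x^*,y^*),\qquad\forall(x^*,y^*).$$
Pass to a subsequence as in (B₂) for which
$$\sum\big(\|x_n^*-A^*y_n^*\|+MS(x_n^*,y_n^*)\big)\le c/4.$$
Let $(x^*,y^*)=\sum\lambda_n(x_n^*,y_n^*)$ be a finite sum with $\lambda_n\ge0$. As $S$ is sublinear,
$$2c\|y^*\|\le\|A^*y^*\|+\frac c4\max\lambda_n\le\|A^*y^*\|+c\|y^*\| .$$
This is (9), a contradiction. ■

Compact operators are cone-cosingular, since their adjoints take weak\* null sequences to norm null sequences. So for a regular convex $F$ between any Banach spaces, the radii with respect to compact and to rank-one operators both equal $\operatorname{sur}DF$. In particular, *a regular convex mapping is perfectly regular exactly when (1) holds for the rank-one radius.*

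**Theorem 10.** *If every operator $X\to Y$ is cone-cosingular, then $\operatorname{rad}F=\operatorname{sur}DF$ for every regular convex $F:X\rightrightarrows Y$.*

*Conversely, let $X$ and $Y$ be separable, and suppose that some operator $X\to Y$ is not cone-cosingular. Then there is a regular convex $F:X\rightrightarrows Y$ with $\operatorname{rad}F<\infty=\operatorname{sur}DF$.*

*Proof.* The first statement follows from Propositions 1(c) and 9 and from (8).

For the second, let $A$ and $(y_n^*)$ satisfy (9). By (B₃) we may assume that both $(y_n^*)$ and $(A^*y_n^*)$ are weak\* basic. Let $(v_n)$ be the biorthogonal vectors for $(y_n^*)$, and let $C$ be the constant in (B₃) for $(A^*y_n^*)$. Set
$$Q=\{y:\ \langle y_n^*,y\rangle\le1/n,\ \forall n\},\qquad F(x)=Q-Ax .$$
The mapping $F+A$ is constantly equal to $Q$, and $0\notin\operatorname{int}Q$. Hence $\operatorname{rad}F\le\|A\|$.

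Suppose that $S(x^*,y^*)<\infty$. Then $x^*=A^*y^*$ and $S(x^*,y^*)=\sup_Q\langle y^*,\cdot\rangle$. In particular, $y^*$ vanishes on $\bigcap\ker y_n^*$, so it lies in the weak\* closed span of $(y_n^*)$. Put $\lambda_i=\langle y^*,v_i\rangle$. Since $tv_i\in Q$ for all $t\le1/i$, we have
$$0\le\lambda_i\le i\,S(x^*,y^*).$$
It follows that $N=\{0\}$, so $\operatorname{sur}DF=\infty$.

Finally, $y^*$ and $x^*$ are the weak\* sums of the series $\sum\lambda_iy_i^*$ and $\sum\lambda_iA^*y_i^*$. By (9),
$$c\|y^*\|\le c\liminf_n\Big\|\sum_{i\le n}\lambda_iy_i^*\Big\|\le\sup_n\Big\|\sum_{i\le n}\lambda_iA^*y_i^*\Big\|\le C\|x^*\| .$$
Hence $\operatorname{sur}F\ge c/C>0$ by (3). ■

**Corollary 11.** *The equality $\operatorname{rad}F=\operatorname{sur}DF$ holds for every regular convex $F:X\rightrightarrows Y$ in each of the following cases:*

(a) *$X$ is reflexive and $Y^*$ has the Dunford–Pettis property, for instance $Y=C(T)$, $L^1(\mu)$ or $L^\infty(\mu)$;*

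(b) *$X$ is a Hilbert space and $Y$ has no complemented subspace isomorphic to $\ell_2$;*

(c) *$X=\ell_p$ and $Y=\ell_q$, where $1<p,q<\infty$ and $p\ne q$.*

*Proof.* In each case we assume (9) and reach a contradiction.

(a) The sequence $(A^*y_n^*)$ is weakly null. By Mazur's theorem and (9), every subsequence of $(y_n^*)$ has convex combinations of arbitrarily small norm. So $(y_n^*)$ is weakly null too. As $A^*$ is weakly compact, the Dunford–Pettis property gives $\|A^*y_n^*\|\to0$, contrary to (9).

(b) By (B₄) we may assume that $(A^*y_n^*)$ is equivalent to the unit vector basis of $\ell_2$. Applying (9) to the positive and negative parts of $\lambda$, we get $w(y_n^*)<\infty$. Thus $Py=(\langle y_n^*,y\rangle)_n$ defines an operator $P:Y\to\ell_2$. The adjoint of $PA$ is bounded below, so $PA$ is onto and has a right inverse $R$. Then $ARP$ projects $Y$ onto a copy of $\ell_2$.

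(c) Let $p',q'$ be the conjugate exponents. Along a subsequence, $(y_n^*)$ and $(A^*y_n^*)$ are equivalent to the unit vector bases of $\ell_{q'}$ and $\ell_{p'}$ [1, Sect. 2.1]. The norms of $y_1^*+\dots+y_m^*$ and of its image therefore grow like $m^{1/q'}$ and $m^{1/p'}$. By (9) and the boundedness of $A$ these norms are comparable, which forces $p=q$. ■

*Example 12.* The radii $\operatorname{rad}F$ and $\operatorname{rad}_GF$ can differ. Let $1<q<p<\infty$, and define $F:\ell_p\rightrightarrows\ell_q$ by
$$F(x)=\{y:\ y_k\le x_k+1/k,\ \forall k\}.$$
Let $e_k$ be the unit coordinate vectors. The graph contains the lines spanned by $(e_k,e_k)$. So $S(x^*,y^*)<\infty$ implies that $x^*=-y^*$ coordinatewise, whence $\|x^*\|_{p'}\ge\|y^*\|_{q'}$. The graph also contains $(0,\pm e_k/k)$, so $N=\{0\}$. Finally, $(-e_n,e_n)$ is a weak\* null normal sequence. By Theorem 5 and Corollary 11,
$$\operatorname{sur}F=\operatorname{sur}_eF=\operatorname{rad}_GF=1,\qquad\operatorname{rad}F=\operatorname{sur}DF=\infty .$$

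### 4.3 Comments

The last inequality in (8) comes from the usual rank-one construction [9, 12, 17]. For perfectly regular mappings the whole chain (8) collapses, which is [12, Theorem 19.26].

Definition 8 is modeled on Pełczyński's strictly cosingular operators [19], with cones in place of subspaces. Proposition 9 is a convex counterpart of Vladimirskii's theorem [20] that such operators preserve the property of having closed range of finite codimension.

## 5 The Classical Radius Formula

### 5.1 The Role of the Range Space

**Theorem 13.** *The equality $\operatorname{rad}F=\operatorname{sur}F$ holds for all convex mappings $F:X\rightrightarrows Y$ if and only if $\dim Y<\infty$. If $\dim Y=\infty$, there is a convex $F$ with $\operatorname{sur}F=1$ such that $F+g$ is regular for every $g$ that is strictly Gâteaux differentiable at zero.*

*Proof.* Let $\dim Y<\infty$. By (8) we may assume that $\operatorname{sur}F<\infty$. A normal sequence with $\|x_n^*\|\to\operatorname{sur}F$ has a weak\* cluster point $(x^*,y^*)\in N$ with $\|y^*\|=1$ and $\|x^*\|\le\operatorname{sur}F$. Thus $\operatorname{sur}DF=\operatorname{sur}F$, and (8) applies.

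Let $\dim Y=\infty$. Take a unit vector $u^*\in X^*$ and, by (B₁), a weak\* null sequence of unit vectors $v_n^*\in Y^*$. The function
$$\varphi(y)=\sup_n\big(\langle v_n^*,y\rangle-1/n\big)$$
is convex and continuous, and $0\le\varphi(y)\le\|y\|$. Since $\langle v_n^*,y\rangle\to0$, we also have $t^{-1}\varphi(ty)\to0$ as $t\to+0$ for every $y$. Set
$$F(x)=\{y:\ \varphi(y)+\langle u^*,x\rangle\le0\}.$$

The graph contains the cone $\{(x,y):\|y\|+\langle u^*,x\rangle\le0\}$. Therefore $S(x^*,y^*)<\infty$ implies that $x^*=\lambda u^*$ with $\lambda\ge\|y^*\|$. So $\operatorname{sur}F\ge1$, and no normal sequence is weak\* null, that is, $\operatorname{sur}_eF=\infty$. Since $S(u^*,v_n^*)\le1/n$, in fact $\operatorname{sur}F=1$.

If $(\lambda u^*,y^*)\in N$, then $\langle y^*,y\rangle\le\lambda\varphi(y)$ for all $y$. Replacing $y$ by $ty$ and letting $t\to+0$, we get $y^*=0$. Hence $\operatorname{sur}DF=\infty$, and Theorem 5 completes the proof. ■

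### 5.2 Linear Inequalities in $L^2$

The failure of (1) does not require a specially designed convex set. Let $K$ be the cone of nonnegative functions in $L^2=L^2[0,2]$. The system $Px\le b$ corresponds to the mapping $F(x)=Px-b+K$.

**Theorem 14.** *Let $b$ be the characteristic function of $(1,2]$. For every $\eta>0$ there is an orthogonal projection $P$ in $L^2$ such that $F(x)=Px-b+K$ satisfies*
$$0<\operatorname{sur}F<\eta,\qquad\operatorname{rad}F=1/\sqrt2 .$$

*Proof.* Let $\xi_k$ be independent random variables on $[0,1]$ taking the values $-\eta$ and $1/\eta$ with probabilities $1/(1+\eta^2)$ and $\eta^2/(1+\eta^2)$. They have mean zero and variance one. Extend them by zero to $(1,2]$. Let $\zeta_k\ge0$ be unit vectors with disjoint supports in $(1,2]$. They converge weakly to zero.

Let $P$ be the projection onto the orthogonal complement of the vectors $\xi_k+\zeta_k$. Then

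$$\|Py\|^2=\|y\|^2-\frac12\sum_k\big(\langle y,\xi_k\rangle+\langle y,\zeta_k\rangle\big)^2. \tag{10}$$

The function $S$ is finite exactly at the pairs $(Py,-y)$ with $y\ge0$, where it equals $\langle y,b\rangle$.

1. **The derivative.** If $y\ge0$ and $\langle y,b\rangle=0$, then $y$ is orthogonal to every $\zeta_k$. By (10) and Bessel's inequality, $\operatorname{sur}DF\ge1/\sqrt2$.

2. **The essential modulus.** Let $y_n\ge0$ be weakly null unit vectors. Then $\|y_n\|_1=\langle y_n,1\rangle\to0$, so
$$\|y_n\|_{4/3}\le\|y_n\|_1^{1/2}\|y_n\|_2^{1/2}\to0.$$
Expanding the fourth power and using independence, we get $\|\sum\lambda_k\xi_k\|_4\le C(\sum\lambda_k^2)^{1/2}$, with $C$ depending only on $\eta$. By duality,
$$\sum_k\langle y_n,\xi_k\rangle^2\le C^2\|y_n\|_{4/3}^2\to0 .$$
Now (10) gives $\liminf\|Py_n\|\ge1/\sqrt2$. The weakly null normal sequence $(P\zeta_n,-\zeta_n)$ attains this value. So $\operatorname{sur}_eF=1/\sqrt2$, and $\operatorname{rad}F=1/\sqrt2$ by Theorem 7(a). In particular, $F$ is regular.

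3. **The modulus of surjection.** The functions $y_n=\eta(1-b)+\xi_n+\zeta_n$ are nonnegative, and
$$\|y_n\|^2=2+\eta^2,\qquad Py_n=\eta(1-b),\qquad\langle y_n,b\rangle\to0 .$$
By Proposition 1(a), $\operatorname{sur}F\le\eta/\sqrt{2+\eta^2}<\eta$. ■

We can also say exactly when (1) survives in Hilbert spaces.

**Proposition 15.** *A convex mapping $F$ between Hilbert spaces satisfies (1) if and only if it is perfectly regular or $\operatorname{sur}_eF=\operatorname{sur}F$. One of these conditions holds whenever $N$ is a linear subspace.*

*Proof.* The first statement follows from Theorem 7(a). Let $N$ be a subspace. In view of (8), it suffices to show that $\operatorname{sur}F\ge m$ whenever $\operatorname{sur}F<\infty$ and $0\le m<\min\{\operatorname{sur}DF,\operatorname{sur}_eF\}$.

Take a normal sequence with $\|x_n^*\|\to\operatorname{sur}F$ that converges weakly to some $(x^*,y^*)\in N$. Then $\|x^*\|\ge m\|y^*\|$. Since $-(x^*,y^*)\in N$, we have $S(x_n^*-x^*,y_n^*-y^*)\to0$. So the definition of $\operatorname{sur}_eF$ gives
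$$\lim\|x_n^*-x^*\|\ge m\lim\|y_n^*-y^*\|.$$
Adding the squares of the two inequalities, we get $\lim\|x_n^*\|\ge m$. ■

### 5.3 Comments

Theorems 13 and 14 answer the question in [12, Remark 19.27]. The function $\varphi$ in the proof of Theorem 13 is the one by which Borwein and Fabian [2] separated Gâteaux from Fréchet differentiability of convex functions. Proposition 15 explains why (1) holds in [12, Example 19.19] although the mapping there is not perfectly regular: its normal cone is trivial.

## References

1. Albiac, F., Kalton, N.J.: *Topics in Banach Space Theory*. Springer, New York (2006)
2. Borwein, J.M., Fabian, M.: On convex functions having points of Gateaux differentiability which are not points of Fréchet differentiability. *Canad. J. Math.* **45**, 1121–1134 (1993)
3. Bouldin, R.: The essential minimum modulus. *Indiana Univ. Math. J.* **30**, 513–517 (1981)
4. Cánovas, M.J., Dontchev, A.L., López, M.A., Parra, J.: Metric regularity of semi-infinite constraint systems. *Math. Program.* **104**, 329–346 (2005)
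5. Clarke, F.H.: *Optimization and Nonsmooth Analysis*. Wiley, New York (1983)
6. Deville, R., Godefroy, G., Zizler, V.: *Smoothness and Renormings in Banach Spaces*. Longman, Harlow (1993)
7. Diestel, J.: *Sequences and Series in Banach Spaces*. Springer, New York (1984)
8. Dmitruk, A.V., Milyutin, A.A., Osmolovskii, N.P.: Lyusternik's theorem and the theory of extrema. *Russian Math. Surveys* **35**(6), 11–51 (1980)
9. Dontchev, A.L., Lewis, A.S., Rockafellar, R.T.: The radius of metric regularity. *Trans. Amer. Math. Soc.* **355**, 493–517 (2003)
10. Gfrerer, H., Kruger, A.Y.: The radius of metric regularity revisited. *Set-Valued Var. Anal.* **31** (2023); arXiv:2210.13790
11. Ioffe, A.D.: On stability estimates for the regularity property of maps. In: *Topological Methods, Variational Methods and Their Applications*, pp. 133–142. World Scientific, Singapore (2003)
12. Ioffe, A.D.: Convexity and variational analysis. In: *Computational and Analytical Mathematics*, Chap. 19. Springer, New York (2013)
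13. Ioffe, A.D.: Metric regularity. Theory and applications – a survey. arXiv:1505.07920 (2015)
14. Ioffe, A.D., Sekiguchi, Y.: Regularity estimates for convex multifunctions. *Math. Program. Ser. B* **117**, 255–270 (2009)
15. Johnson, W.B., Rosenthal, H.P.: On w\*-basic sequences and their applications to the study of Banach spaces. *Studia Math.* **43**, 77–92 (1972)
16. Jourani, A., Thibault, L.: Metric regularity for strongly compactly Lipschitzian mappings. *Nonlinear Anal.* **24**, 229–240 (1995)
17. Lewis, A.S.: Ill-conditioned convex processes and conic linear systems. *Math. Oper. Res.* **24**, 829–834 (1999)
18. Mordukhovich, B.S.: *Variational Analysis and Generalized Differentiation I*. Springer, Berlin (2006)
19. Pełczyński, A.: On strictly singular and strictly cosingular operators I, II. *Bull. Acad. Polon. Sci.* **13**, 31–41 (1965)
20. Vladimirskii, Yu.N.: Strictly cosingular operators. *Soviet Math. Dokl.* **8**, 739–740 (1967)
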